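# Sharp Extrapolation Limits for Fréchet Regression on Riemannian Manifolds with Bounded Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Global Fréchet regression minimizes a signed combination of squared distances over the whole response manifold. The proximal DC method FRIDA of Zhou and Uribe minimizes it over a geodesic ball of radius $\rho_{\rm ex}$. Their condition is $R<\rho_{\rm ex}$, where $R$ is the radius $r$ of the responses times the total absolute weight. We study how large $R$ can be before the two problems have different solutions.

Under their curvature and injectivity assumptions, the solutions agree when $R\le\frac{4}{3\sqrt3}\rho_{\rm ex}-Cr$, with $C$ explicit in $\rho_{\rm ex}$ and the lower curvature bound. The constant $4/(3\sqrt3)\approx0.77$ is optimal, already on round spheres. It falls to $1/2$ without a lower curvature bound. It rises to $1$ on flat manifolds with a global injectivity bound.

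For every closed manifold we find the exact threshold as $r\to0$, in the range where $R$ stays below the injectivity radius. It is given by a min–max formula over minimizing geodesics to cut points. Below it the regression fit is unique. Above it there are data whose fit jumps to the vicinity of the cut locus. Three responses on the sphere also show that the interiority theorem of Zhou and Uribe fails at the upper end of its stated range.

## 1 Introduction

In the global Fréchet regression model of Petersen and Müller [12], responses $y_i$ lie in a metric space $\Omega$, and the fit at a query $x$ solves
$$
\min_{y\in\Omega} f(y),\qquad f(y)=\sum_i w_i(x)\,d^2(y,y_i),\qquad \sum_i w_i(x)=1. \tag{1}
$$
Some weights become negative as the query moves away from the observed predictors. Write $w_-$ for the total negative weight. When the responses lie in a ball of radius $r$ about $c$, the relevant length is
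$$
R=r\sum_i|w_i(x)|=r(1+2w_-).
$$
In Euclidean space, $R$ is the largest possible distance from $c$ to the fit.

Zhou and Uribe [15] study (1) on a complete manifold of bounded curvature. They replace $\Omega$ by a safe set $\mathcal M_{\rm ex}=\overline{B_{\rho_{\rm ex}}(c)}$ on which $f$ is smooth, and they assume $R<\rho_{\rm ex}$. Their algorithm FRIDA then seeks stationary points in this ball. They do not compare the constrained solution with the solution of (1). That comparison decides how far the safe region can extend if the output is to be the regression estimator.

For nonnegative weights the comparison is classical. Building on Karcher [8] and Kendall [9], Afsari [1] proved that the minimizer over the whole manifold is unique and lies in the ball containing the data. His result needs $2r$ to be less than both the injectivity radius and $\pi/\sqrt{\Lambda_+}$, where $\Lambda_+$ bounds the curvature from above. See [2] for recent extensions to metric spaces.

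For signed weights, the closest work is by Sander [13] and by Dyer, Vegter and Wintraecken [4]; see also [6]. They prove uniqueness of the minimizer *within a small ball*, and the condition $R<\rho_{\rm ex}$ already appears in [4]. Signed barycenters in Wasserstein geometry are studied in [7, 11].

The obstruction studied here lies outside the ball. A squared distance has a concave kink along the cut locus. With a positive weight this kink repels minimizers; see Le and Barden [10]. With a negative weight it attracts them.

This paper makes four contributions. Throughout,
$$
\kappa=\frac{4}{3\sqrt3}=0.7698\ldots
$$

First, we prove that the constrained and unconstrained problems agree when $R\le\kappa\rho_{\rm ex}-Cr$, under the geometric assumptions of [15]. We show that $\kappa$ is optimal. We also find the optimal constants $1/2$ and $1$ for the two other settings in the abstract.

Second, we attach to each closed manifold a length $\operatorname{ext}(\Omega)$, defined through its cut loci. We prove that it is the exact threshold for $R$ as $r\to0$, within the injectivity radius $\iota$.

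Third, we evaluate or bound this length. It equals $\kappa\iota$ on every simply connected compact symmetric space. It equals $\iota$ on closed flat manifolds, real projective spaces and $SO(3)$. It is strictly less than $\iota$ on every closed negatively curved manifold.

Fourth, we give a three-point example on the sphere whose fit is exactly the antipode of a response. When $\rho_{\rm ex}$ is close to its largest permitted value, this example contradicts the interiority statement in [15, Theorem 4.1].

Sections 2 and 3 fix the notation and the problem. Section 4 states the main results, and Section 5 proves the localization theorems. Section 6 computes $\operatorname{ext}(\Omega)$. Section 7 contains the extremal examples.

## 2 Background and notation

Let $\Omega$ be a connected, complete, smooth Riemannian manifold without boundary. We write $\operatorname{Cut}(c)$ for the cut locus of $c$ and $\iota=\inf_c\operatorname{inj}(c)$. The initial vectors of minimizing geodesics from $c$ to $y$ form the set
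$$
V(c,y)=\{v\in T_c\Omega:\ \exp_cv=y,\ |v|=d(c,y)\}.
$$
These sets are compact, and their graph is closed. If $y\notin\operatorname{Cut}(c)$, then $V(c,y)=\{\log_cy\}$. For a random vector $v$ we write $\bar v=\mathbb Ev$ and $\operatorname{Var}v=\mathbb E|v-\bar v|^2$.

For $\Lambda_-\ge0$, put $\zeta(t)=t\sqrt{\Lambda_-}\coth(t\sqrt{\Lambda_-})$, with $\zeta=1$ when $\Lambda_-=0$. Then $\zeta\ge1$ is nondecreasing and $\zeta(t)/t$ is nonincreasing.

**Lemma 2.1** (comparison estimates). *Suppose $-\Lambda_-\le\sec_\Omega\le\Lambda_+$, with $\Lambda_\pm\ge0$.*

(a) *If $v\in V(a,y)$ and $u\in V(a,q)$, then*
$$
d^2(y,q)\le|v|^2-2\langle v,u\rangle+\zeta(|v|)\,|u|^2. \tag{2}
$$

(b) *Suppose $d(a,y)<\min\{\operatorname{inj}(a),\pi/\sqrt{\Lambda_+}\}$, and let $s=d(a,y)\sqrt{\Lambda_+}$. The Hessian of $\frac12d^2(y,\cdot)$ at $a$ is at least $s\cot s$. The differential of $\log_a$ at $y$ has norm at most $s/\sin s$.*

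Part (a) is Toponogov's theorem combined with the trigonometric bound of Zhang and Sra [14]. Part (b) consists of the Hessian and Rauch comparison theorems [3].

## 3 Problem Formulation

An *instance of radius $r$ at $c$* is a signed measure
$$
\mu=w_+\mu_+-w_-\mu_-,\qquad w_-\ge0,\qquad w_+=1+w_-,
$$
where $\mu_\pm$ are probability measures on $\overline{B_r(c)}$. We set
$$
f(y)=\int d^2(y,q)\,d\mu(q),\qquad R=r(w_++w_-),\qquad \mathcal M_{\rm ex}=\overline{B_{\rho_{\rm ex}}(c)}.
$$
This covers the sample and population objectives of [15]. Note that $2w_+r=R+r$.

A *fit* is a minimizer of $f$ over $\Omega$. An instance *escapes* if no fit lies in $\mathcal M_{\rm ex}$. The geometric hypotheses of [15] are the following.

**Assumption 1.** $-\Lambda_-\le\sec_\Omega\le\Lambda_+$, with $\Lambda_\pm\ge0$.

**Assumption 2.** $r<\rho_{\rm ex}<\min\{\iota_{r,c},\pi/\sqrt{\Lambda_+}\}-r$, where $\iota_{r,c}$ is the least injectivity radius on $\overline{B_r(c)}$.

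The responses in [15] lie in an open ball. Our examples satisfy Assumption 2 and the weight conditions strictly, so a slight increase of $r$ covers that convention.

Let $D(x)$ be the Mahalanobis distance of the query from the mean predictor. By Cauchy–Schwarz, $R\le r\sqrt{1+D(x)^2}$. The *safe ellipsoid* of [15, Corollaries 4.2 and 4.3] is the set where $r\sqrt{1+D(x)^2}<\rho_{\rm ex}$.

**Remark 3.1** (two-group instances). Take $k$ observations with predictor $0$ and $k$ with predictor $1$. At a query $x\ge1$, their global regression weights are $(1-x)/k$ and $x/k$, respectively. Thus $w_+=x$ and $D(x)=2x-1$, so
$$
r\sqrt{1+D(x)^2}\le2xr=R+r.
$$
If $R+r<\rho_{\rm ex}$, such an instance satisfies both the weight condition and the ellipsoid condition of [15]. All our examples have this two-group form.

Away from the cut locus, the objective is nearly quadratic in normal coordinates.

**Lemma 3.2.** *Let $\mathcal K$ be a compact set of pairs $(c,y)$ with $y\notin\operatorname{Cut}(c)$. For small $r$, every instance of radius $r$ at $c$ satisfies*
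$$
f(y)=|\log_cy-m|^2-|m|^2+O(rR),\qquad m=\int\log_cq\,d\mu(q), \tag{3}
$$
*uniformly on $\mathcal K$. The same bound holds for the first two $y$-derivatives of the remainder, and $|m|\le R$.*

*Proof.* The function $d^2(y,\exp_cu)$ is smooth near $\mathcal K\times\{0\}$. It equals $|\log_cy|^2-2\langle\log_cy,u\rangle+O(|u|^2)$, and this expansion can be differentiated twice in $y$. Integrate against $\mu$, which has total mass $1$ and total variation at most $R/r$. ∎

## 4 Localization of Fits and Main Results

### 4.1 Localization under Curvature Bounds

**Theorem 4.1.** *Fits always exist. Every fit lies in the interior of $\mathcal M_{\rm ex}$ if one of the following holds:*

(a) *$2R+r\le\rho_{\rm ex}$.*

(b) *Assumptions 1 and 2 hold, and*
$$
R+10\,\zeta(\rho_{\rm ex})\,r\le\kappa\,\rho_{\rm ex}. \tag{4}
$$

(c) *$\Omega$ is flat, $R<\rho_{\rm ex}$ and $R+r<\iota$. In this case the fit is unique.*

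Part (a) is only the triangle inequality. Replacing $R$ by $r\sqrt{1+D(x)^2}$ in (4) gives an ellipsoid of queries on which the constrained problem has the same solutions as (1). None of the three constants can be improved.

**Theorem 4.2.**

(a) *Let $\beta>1/2$ and $C\ge1$. Some complete hyperbolic surface carries an escaping two-group instance that satisfies Assumptions 1 and 2 and $R+Cr\le\beta\rho_{\rm ex}$.*

(b) *Let $\beta>\kappa$. On each unit sphere $S^n$ with $n\ge2$, and on some complete hyperbolic surface, there is a radius $\rho_{\rm ex}$ with the following property. For every $C\ge1$ and all small $r$, some escaping two-group instance satisfies Assumptions 1 and 2 and $R+Cr\le\beta\rho_{\rm ex}$.*

(c) *On a circle, suppose $r<\iota<R+r$ and $R\ge r$. Some two-group instance with these values of $r$ and $R$ escapes from every ball with $\rho_{\rm ex}\le\iota-r$.*

By part (a), the correction term in (4) cannot be made independent of the lower curvature bound. For $\beta<1$, the queries in parts (a) and (b) lie in the safe ellipsoid.

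### 4.2 The Exact Threshold on a Closed Manifold

**Definition 4.3.** Let $\nu$ be a probability measure on the sphere $\{|v|=t\}$ of a Euclidean space, with $t>0$. For $v\sim\nu$, put
$$
\varrho(\nu)=\sup_{|p|<t}\ \frac{t^2-|p|^2}{\mathbb E|v-p|+|\bar v-p|}.
$$
The *extrapolation radius* of a closed manifold is
$$
\operatorname{ext}(\Omega)=\inf\bigl\{\varrho(\nu):\ c\in\Omega,\ y\in\operatorname{Cut}(c),\ \nu\text{ a probability measure on }V(c,y)\bigr\}.
$$

**Theorem 4.4.** *Let $\Omega$ be closed, and fix $0<\rho<\rho_{\rm ex}<\iota$. For all small $r$, every instance of radius $r$ with $R\le\rho$ has exactly one stationary point $\hat y$ in $\mathcal M_{\rm ex}$. This point is the unique minimizer of $f$ on $\mathcal M_{\rm ex}$. Moreover:*

1. *If $\rho<\operatorname{ext}(\Omega)$, then for all small $r$ and every such instance, $\hat y$ is the unique fit.*

2. *If $\rho>\operatorname{ext}(\Omega)$, there are $\gamma>0$ and $c_0\in\Omega$ with the following property. For all small $r$, some two-group instance with $R+r<\rho$ and $d(c,c_0)\le r$ satisfies*
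$$
\min_\Omega f\le f(\hat y)-\gamma.
$$
*The distance from its fits to $\operatorname{Cut}(c_0)$ tends to $0$ with $r$. At a smaller query, the same data have two fits, one inside $\mathcal M_{\rm ex}$ and one outside.*

By [15, Theorem 4.4], the accumulation points of FRIDA are stationary. Whenever that theorem applies, FRIDA therefore converges to $\hat y$. In case 1 this is the regression estimator, and in case 2 it is not.

The bound on $r$ depends on $\Omega$, $\rho$ and $\rho_{\rm ex}$. We make no claim at $\rho=\operatorname{ext}(\Omega)$.

## 5 Localization Analysis

Near the cut locus, the first-order behavior of $f$ is described by a Euclidean extremal problem. We solve that problem first and then transfer the result to $\Omega$.

### 5.1 The Euclidean Extremal Problem

**Lemma 5.1.** (a) *Suppose a random vector $u$ takes values in a closed ball of radius $s$ that contains $0$. With $\ell=\mathbb E|u|$ and $b=|\bar u|$,*
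$$
\ell+\sqrt{\ell^2-b^2}\le 2s/\kappa.
$$

(b) *Suppose a bounded random vector $Y$ takes values in a set whose distinct points are at least $2\lambda$ apart. Then $\lambda\,\mathbb E|Y-\bar Y|\le\operatorname{Var}Y$.*

*Proof.* (a) Take $s=1$. Let $h\in[0,1]$ be the distance from $\bar u$ to the center of the ball. Then $\operatorname{Var}u\le1-h^2$ and $b\le1+h$. Since $\ell^2\le b^2+\operatorname{Var}u$,
$$
\ell+\sqrt{\ell^2-b^2}\le\sqrt{2(1+h)}+\sqrt{1-h^2}.
$$
The right side is concave in $h$. Its maximum is $3\sqrt3/2$, attained at $h=1/2$.

(b) Let $Y'$ be an independent copy of $Y$. Then
$$
\mathbb E|Y-\bar Y|\le\mathbb E|Y-Y'|\le\frac{\mathbb E|Y-Y'|^2}{2\lambda}=\frac{\operatorname{Var}Y}{\lambda}.\qquad∎
$$

Let $v\sim\nu$ be as in Definition 4.3, and let $\rho\ge0$. A *configuration* is a random vector $z$, coupled with $v$, together with a deterministic vector $a$, both in the closed unit ball. Define
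$$
G_\rho(z,a)=t^2+|m|^2-\rho\,\mathbb E\langle v,z-a\rangle,\qquad m=\tfrac\rho2(\bar z-a).
$$
The vector $z$ will describe the positively weighted responses, and $a$ the mean of the negatively weighted ones.

**Lemma 5.2.** *The minimum of $G_\rho$ is attained with $z$ a function of $v$, and*
$$
\min G_\rho=\max_p\Bigl[t^2-|p|^2-\rho\bigl(\mathbb E|v-p|+|\bar v-p|\bigr)\Bigr]. \tag{5}
$$
*Hence $\min G_\rho>0$ if and only if $\rho<\varrho(\nu)$. If $\nu$ is not a point mass and $\rho>\varrho(\nu)$, then $\min G_\rho<0$.*

*Proof.* For every $p$,
$$
G_\rho(z,a)=t^2-|p|^2-\rho\,\mathbb E\langle v-p,z-a\rangle+|m-p|^2.
$$
The maximum of $\mathbb E\langle v-p,z-a\rangle$ over configurations is $\mathbb E|v-p|+|\bar v-p|$. This proves the inequality $\ge$ in (5).

Replacing $z$ by $\mathbb E[z\mid v]$ does not change $G_\rho$. The function $G_\rho$ is convex and continuous on a weakly compact set of pairs $(z,a)$ with $z\in L^2(\nu)$, so it has a minimizer. Take $p$ to be the value of $m$ at that minimizer. Along any segment starting there, $|m-p|^2$ vanishes to second order. The minimizer therefore also minimizes the linear term, which gives equality in (5).

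The bracket in (5) can be positive only when $|p|<t$. This gives the first consequence. Now let $\rho>\varrho(\nu)$. The bracket is negative for $|p|<t$ and for $|p|>t$. It is also negative for $|p|=t$, unless $\nu=\delta_p$. ∎

**Lemma 5.3.**

(a) *We have $\kappa t\le\varrho(\nu)\le t$, and $\varrho(\nu)=t$ for a point mass.*

(b) *Let $\nu$ be uniform on two vectors that form an angle $2\theta$. If $\theta=\pi/6$, then $\varrho(\nu)=\kappa t$. If $\cot\theta\le1/2$, then $\varrho(\nu)\le t\sin\theta$.*

(c) *If $\nu$ is not a point mass and its support is $2\lambda$-separated, then $\varrho(\nu)\ge\lambda$.*

*Proof.* (a) For $|p|<t$,
$$
t^2-|p|^2=\mathbb E\langle v-p,v\rangle+\langle\bar v-p,p\rangle\le t\bigl(\mathbb E|v-p|+|\bar v-p|\bigr).
$$
Thus $\varrho(\nu)\le t$. For a point mass, let $p$ tend radially to $v$ to obtain equality.

For the lower bound, apply Lemma 5.1(a) to $u=z-a$. We have
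$$
G_\rho\ge t^2-\rho\ell t+\rho^2b^2/4.
$$
The roots of this polynomial in $t$ are $\frac\rho2\bigl(\ell\pm\sqrt{\ell^2-b^2}\bigr)$, and both are at most $\rho/\kappa$. So $\min G_\rho>0$ whenever $\rho<\kappa t$, and Lemma 5.2 applies.

(b) Write $v=t(\cos\theta,\pm\sin\theta)$. For $\theta=\pi/6$, choose the equilateral triangle $a=(-1,0)$, $z=(1/2,\pm\sqrt3/2)$. Then
$$
G_\rho=t^2-\sqrt3\,\rho t+\tfrac9{16}\rho^2=\bigl(t-\rho/\kappa\bigr)\bigl(t-\tfrac{\sqrt3}4\rho\bigr), \tag{6}
$$
which vanishes at $\rho=\kappa t$.

For $\cot\theta\le1/2$, choose $a=(-2\cot\theta,0)$ and $z=(0,\pm1)$. Then $G_\rho=0$ at $\rho=t\sin\theta$. In both cases Lemma 5.2 gives the upper bound on $\varrho(\nu)$.

(c) Take $p=\bar v$ in Definition 4.3 and use Lemma 5.1(b). ∎

### 5.2 Proof of Theorem 4.1

**Existence and part (a).** If $t=d(c,y)\ge r$, then
$$
f(y)\ge w_+(t-r)^2-w_-(t+r)^2=t^2-2Rt+r^2.
$$
So $f$ is coercive, and fits exist by the Hopf–Rinow theorem. Also $f(c)\le w_+r^2\le Rr$. Hence $f(y)>f(c)$ whenever $t\ge2R+r$.

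**Part (b).** Since $R\ge r$, condition (4) gives $r\le0.07\rho_{\rm ex}$. In particular, $\overline{B_r(c)}$ is strongly convex. Let $a\in\overline{B_r(c)}$ be the center of mass of $\mu_-$ [8]. It satisfies
$$
\int\log_aq\,d\mu_-(q)=0,\qquad\int d^2(a,q)\,d\mu_-(q)\le r^2. \tag{7}
$$
For $q\sim\mu_+$, put $u=\log_aq$. Set $\ell=\mathbb E|u|$, $b=|\bar u|$ and $S=\mathbb E|u|^2\le4r^2$.

*A competitor inside the ball.* Let $p=w_+\bar u$ and $y'=\exp_ap$. Then $|p|\le R+r$, so $y'\in\operatorname{int}\mathcal M_{\rm ex}$.

Every point of $\overline{B_r(c)}$ is within $R+3r\le\kappa\rho_{\rm ex}$ of $y'$. By Lemma 2.1(b), the Hessian of $\frac12d^2(y',\cdot)$ on this ball is at least $\kappa\pi\cot(\kappa\pi)>-3$. Taylor's formula along geodesics from $a$, together with (7), gives
$$
\int d^2(y',q)\,d\mu_-(q)\ge|p|^2-3r^2.
$$
Applying (2) to the positive part, we obtain
$$
f(y')\le-|p|^2+w_+\zeta(|p|)S+3w_-r^2. \tag{8}
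$$

*Points outside the ball.* Let $d(c,y)\ge\rho_{\rm ex}$. Put $T=d(a,y)$ and $T_0=\rho_{\rm ex}-r$, so that $T\ge T_0$. Use the triangle inequality on the positive part, and use (2) and (7) on the negative part. This gives
$$
f(y)\ge T^2-2w_+\ell T+w_+S-w_-\zeta(T)r^2. \tag{9}
$$
Subtract (8) from (9). Since $|p|=w_+b\le T$,
$$
f(y)-f(y')\ge(T-T_-)(T-T_+)-5w_+r^2\zeta(T),\qquad T_\pm=w_+\bigl(\ell\pm\sqrt{\ell^2-b^2}\bigr). \tag{10}
$$

*Bounds on the roots.* Let $s=2r\sqrt{\Lambda_+}$, so that $s\le2\pi r/\rho_{\rm ex}<0.44$. By Lemma 2.1(b), $\log_a$ maps $\overline{B_r(c)}$ into the ball of radius $\alpha r$ about $\log_ac$, where
$$
\alpha=\frac{s}{\sin s}\le1+\frac{s^2}5\le1+\frac r{\rho_{\rm ex}}.
$$
That ball contains $0$. Lemma 5.1(a) and (4) therefore give
$$
\kappa T_+\le\alpha(R+r)\le R+2r\le\kappa T_0-7\zeta(\rho_{\rm ex})\,r.
$$
Since $\zeta(T)\le(T/T_0)\,\zeta(\rho_{\rm ex})$, it follows that
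$$
T-T_+\ge\frac T{T_0}(T_0-T_+)\ge\frac7\kappa\,\zeta(T)\,r.
$$
Also $T_-\le|p|\le R+r\le\kappa T$, and $w_+r\le\kappa T/2$. Substituting into (10),
$$
f(y)-f(y')\ge\Bigl(\frac{7(1-\kappa)}\kappa-\frac{5\kappa}2\Bigr)T\,r\,\zeta(T).
$$
The first term in parentheses exceeds $2$ and the second is less than $2$. Hence $y$ is not a fit.

**Part (c).** Lift $\mu$ to the ball of radius $r$ about the origin in the universal cover $\mathbb R^n$. Let $m$ be its mean, and put
$$
F(p)=\int|p-q|^2\,d\mu(q)=F(m)+|p-m|^2.
$$
Since $|m|+r\le R+r<\iota$, we have $f(\exp_cm)=F(m)$.

Fix $y\in\Omega$. For $Z\sim\mu_+$, let $Y$ be a lift of $y$ nearest to $Z$, chosen measurably. Let $Y'$ be a copy of $Y$ independent of $Z$. Then
$$
\int d^2(y,q)\,d\mu_+=\mathbb E|Y'-Z|^2-2\,\mathbb E\langle Y-\bar Y,Z\rangle,
$$
while
$$
\int d^2(y,q)\,d\mu_-\le\mathbb E\int|Y'-q|^2\,d\mu_-.
$$
Distinct lifts of $y$ are at least $2\iota$ apart, and $|Z|\le r$. By Lemma 5.1(b),
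$$
f(y)\ge\mathbb EF(Y')-2w_+r\,\mathbb E|Y-\bar Y|\ge F(m)+|\bar Y-m|^2+\Bigl(1-\frac{R+r}\iota\Bigr)\operatorname{Var}Y.
$$
So $f(y)>F(m)$ unless $Y=m$ almost surely. The unique fit is $\exp_cm$, and $|m|\le R<\rho_{\rm ex}$. ∎

### 5.3 Proof of Theorem 4.4

**The stationary point.** In normal coordinates $p=\log_cy$ on $\mathcal M_{\rm ex}$, Lemma 3.2 shows that $f$ is within $O(r)$ of $|p-m|^2-|m|^2$ in the $C^2$ norm. The error is uniform in $c$, and $|m|\le\rho<\rho_{\rm ex}$.

For small $r$, the function is therefore strongly convex in $p$ and has an interior minimizer. This minimizer $\hat y$ is the only stationary point in the ball, and
$$
f(\hat y)=-|m|^2+O(r). \tag{11}
$$

**Case 1.** By (11), it suffices to find $\gamma>0$ such that, for small $r$,
$$
f(y)\ge-|m|^2+\gamma\qquad\text{whenever }d(c,y)\ge\rho_{\rm ex}.
$$
Suppose there is no such $\gamma$. Then there are instances of radii $r_j\to0$ at points $c_j$, and points $y_j$ with $d(c_j,y_j)\ge\rho_{\rm ex}$, for which
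$$
\limsup_j\bigl(f_j(y_j)+|m_j|^2\bigr)\le0.
$$
Pass to a subsequence with $c_j\to c$, $y_j\to y$ and $2r_jw_{-,j}\to\rho'\le\rho$. Put $t=d(c,y)\ge\rho_{\rm ex}$. Identify the tangent spaces near $c$ by a smooth orthonormal frame.

Let $q\sim\mu_{+,j}$ and $q'\sim\mu_{-,j}$ be independent. Write $q=\exp_{c_j}(r_jz)$ and $q'=\exp_{c_j}(r_jz')$, and put $a_j=\mathbb Ez'$. Choose $v\in V(q,y_j)$ as a measurable function of $q$. Since $\log_qq'=r_j(z'-z)+O(r_j^2)$, inequality (2) at $q$ gives
$$
d^2(y_j,q)-d^2(y_j,q')\ge-2r_j\langle v,z-z'\rangle-O(r_j^2).
$$
Multiply by $w_{-,j}=O(1/r_j)$, take expectations, and add $\mathbb E\,d^2(y_j,q)$. We get
$$
f_j(y_j)\ge t^2-\rho'\,\mathbb E\langle v,z-a_j\rangle-o(1).
$$
Also $m_j=\frac{\rho'}2(\bar z-a_j)+o(1)$.

Along a further subsequence, $a_j$ converges and the joint laws of $(v,z)$ converge weakly. The graph of $V$ is closed, so the limiting law $\nu$ of $v$ is supported on $V(c,y)$. The limiting configuration has $G_{\rho'}\le0$. By Lemma 5.2, $\varrho(\nu)\le\rho'$.

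If $y\in\operatorname{Cut}(c)$, this contradicts $\rho<\operatorname{ext}(\Omega)$. Otherwise $\nu$ is a point mass, and $\varrho(\nu)=t>\rho$ is again a contradiction. This proves case 1.

**Case 2.** This follows from Definition 4.3 and the next proposition, which does not need compactness.

**Proposition 5.4.** *Let Assumption 1 hold. Let $y\in\operatorname{Cut}(c_0)$, and let $\nu$ be a probability measure on $V(c_0,y)$ with*
$$
\varrho(\nu)<\rho<\rho_{\rm ex}<\operatorname{inj}(c_0).
$$
*Then the conclusions of case 2 of Theorem 4.4 hold, with $f(\hat y)$ replaced by $\min_{\mathcal M_{\rm ex}}f$.*

*Proof.* Put $t=d(c_0,y)$. Since $\varrho(\nu)<t$, the measure $\nu$ is not a point mass. Choose $\rho'\in(\varrho(\nu),\rho)$. By Lemma 5.2, the right side of (5) is negative at $\rho'$.

That expression is Lipschitz in $\nu$ for the $1$-Wasserstein distance. We may therefore replace $\nu$ by the uniform measure on a list $v_1,\dots,v_k\in V(c_0,y)$, with repetitions allowed. Lemma 5.2 then provides $z_1,\dots,z_k$ and $a$ in the unit ball with $G_{\rho'}(z,a)=-2\gamma<0$. Put $m_0=\frac{\rho'}2(\bar z-a)$.

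Fix $\lambda\in(\rho'/\rho,1)$. Place all $k$ responses of the first group at $c_0$. Define the second group, the center and the query by
$$
q_i=\exp_{c_0}\bigl(\lambda r(z_i-a)\bigr),\qquad c=\exp_{c_0}(-\lambda ra),\qquad x=1+\frac{\rho'}{2\lambda r}.
$$
Since $d(c,q_i)=\lambda r|z_i|+O(r^2)$, all responses lie in $B_r(c)$ for small $r$. Also $R+r=\rho'/\lambda+2r<\rho$.

Apply (2) to $v_i$ and $\log_{c_0}q_i$. This gives
$$
f(y)\le t^2-\rho'\,\mathbb E\langle v,z-a\rangle+O(r)=-|m_0|^2-2\gamma+O(r).
$$
Now regard the data as an instance of radius $2r$ at $c_0$. Its mean vector is $m_0+O(r)$. By Lemma 3.2,
$$
f\ge-|m_0|^2-O(r)
$$
on each compact set disjoint from $\operatorname{Cut}(c_0)$.

Fix $\rho_1\in(\rho_{\rm ex},\operatorname{inj}(c_0))$. For small $r$, the ball $\mathcal M_{\rm ex}$ lies in $B_{\rho_1}(c_0)$, which proves the gap $\gamma$. Theorem 4.1(a) confines the fits to a fixed compact set. They must therefore approach $\operatorname{Cut}(c_0)$.

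Finally, let the query vary over $[1,x]$. All the corresponding mean vectors at $c_0$ have norm less than $\rho$. By (3), for small $r$ none of these queries has a fit in the annulus
$$
(\rho+\rho_{\rm ex})/2\le d(c_0,\cdot)\le\rho_1.
$$
Consider the queries with a fit on the inner side of the annulus, and those with a fit on the outer side. These two sets are closed and cover $[1,x]$. The first contains $1$, by Theorem 4.1(a), and the second contains $x$. Hence they intersect. At a common query, one fit lies inside $\mathcal M_{\rm ex}$ and another lies outside. ∎

## 6 The extrapolation radius under curvature conditions

Definition 4.3 turns the localization problem into a question about the angles between minimizing geodesics. In several standard cases this question can be answered directly.

**Theorem 6.1.** *Let $\Omega$ be closed. Then $\kappa\iota\le\operatorname{ext}(\Omega)\le\iota$. Moreover:*

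(a) *If $\Omega$ is a simply connected compact symmetric space, then $\operatorname{ext}(\Omega)=\kappa\iota$.*

(b) *If $\sec_\Omega\ge0$ and the universal cover has injectivity radius $\tilde\iota$, then $\operatorname{ext}(\Omega)\ge\min\{\iota,\kappa\tilde\iota\}$. In particular, $\operatorname{ext}(\Omega)=\iota$ for flat manifolds, round real projective spaces, and $SO(3)$ with a bi-invariant metric.*

(c) *If $\dim\Omega\ge2$ and $\sec_\Omega<0$, then $\operatorname{ext}(\Omega)<\iota$.*

*Proof.* The two general bounds follow from Lemma 5.3(a), since the least distance from a point to its cut locus is $\iota$.

(a) First let $\Omega$ be irreducible, with maximal sectional curvature $\Lambda$. Helgason [5] proved that $\Omega$ contains a totally geodesic $2$-sphere of constant curvature $\Lambda$. He also proved that its shortest closed geodesics have length $2\pi/\sqrt\Lambda$. Klingenberg's lemma [3] then gives $\iota=\pi/\sqrt\Lambda$.

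The meridians of this sphere are therefore minimizing geodesics of length $\iota$ in $\Omega$. Choose two that form the angle $\pi/3$, and apply Lemma 5.3(b). For a product, use the factor with the smallest injectivity radius.

(b) Let $y\in\operatorname{Cut}(c)$ and $t=d(c,y)$. If $t\ge\tilde\iota$, then $\varrho(\nu)\ge\kappa\tilde\iota$.

Suppose $t<\tilde\iota$. Distinct vectors $v,v'\in V(c,y)$ lead to distinct lifts of $y$ in the universal cover, and these lifts are at least $2\iota$ apart. Inequality (2), with $\Lambda_-=0$, gives $|v-v'|\ge2\iota$. Lemma 5.3(c) now yields $\varrho(\nu)\ge\iota$, unless $\nu$ is a point mass. In that case $\varrho(\nu)=t\ge\iota$.

In the listed examples, $\tilde\iota$ is $\infty$ or $2\iota$.

(c) Let $y$ lie on a shortest closed geodesic, which has length $2\iota$. In the universal cover, let $y_1,y_2$ be consecutive lifts of $y$ along a lift of this geodesic. Let $o$ be their midpoint.

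Every other lift of $y$ is farther than $\iota$ from $o$. Indeed, a lift within distance $\iota$ of $o$ and at least $2\iota$ from $y_1$ gives equality in the triangle inequality, so it must be $y_2$.

Choose $\tilde c\ne o$ close to $o$ and equidistant from $y_1$ and $y_2$. Such points form a hypersurface near $o$. The lifts of $y$ nearest to $\tilde c$ are still $y_1$ and $y_2$. The geodesics to them project to minimizing geodesics of some length $t$.

Their angle $2\theta$ is less than $\pi$ and close to $\pi$, so $\cot\theta\le1/2$. Strictly negative curvature gives
$$
2t\sin\theta<d(y_1,y_2)=2\iota.
$$
By Lemma 5.3(b), $\operatorname{ext}(\Omega)\le t\sin\theta<\iota$. ∎

In cases (a) and (c), every fixed $\rho_{\rm ex}<\iota$ satisfies Assumption 2 for small $r$. Each of these manifolds therefore carries escaping instances whose queries lie in the safe ellipsoid.

## 7 Extremal Examples

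### 7.1 Three Responses on the Sphere

The equilateral configuration in (6) can be analyzed further on the unit sphere $S^n$, $n\ge2$.

**Proposition 7.1.** *Fix $\rho\in(\kappa\pi,\pi)$. Let $y_0,y_1,y_2$ form an equilateral triangle inscribed in a circle of radius $r$ about $c$, within a great $2$-sphere. Consider the observations*
$$
(0,y_0),\quad(0,y_0),\quad(1,y_1),\quad(1,y_2)
$$
*and the query $x=1+\rho/(2r)$. For all small $r$:*

1. *The unique fit is the antipode $-y_0$.*
2. *If $\rho_{\rm ex}<\pi-r$ is close enough to $\pi-r$, every minimizer of $f$ on $\mathcal M_{\rm ex}$ lies on its boundary and is not stationary.*

*Proof.* The triangle has side $\ell=\sqrt3r+O(r^3)$ and angle $2\theta=\pi/3+O(r^2)$, with $2\theta>\pi/3$. The mean vector at $y_0$ has norm $|m|=w_+\ell\cos\theta=\frac34\rho+O(r)$. Also
$$
f(-y_0)=w_+(\pi-\ell)^2-w_-\pi^2=\pi^2-\sqrt3\pi\rho+O(r).
$$
By (6), $f(-y_0)+|m|^2$ is bounded above by a negative constant for small $r$. Lemma 3.2 then places every fit within $1/100$ of $-y_0$.

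Let $0<\sigma=d(y,-y_0)\le1/100$, and put $e_i=d(y,-y_i)$ for $i=1,2$. Both distances are at most $\sigma+\ell$. For at least one $i$, the angle at $-y_0$ between $y$ and $-y_i$ is at most $\pi-\theta$. For that index, (2) gives
$$
e_i\le\sigma+\ell-(1-\cos\theta)\frac{\sigma\ell}{\sigma+\ell}\le\sigma+\ell-\frac{\min\{\sigma,\ell\}}{16}.
$$
Since $d(y,y_i)=\pi-e_i$ and $\pi-\sigma-\ell>1$,
$$
\begin{aligned}
f(y)&\ge w_+(\pi-\sigma-\ell)^2-w_-(\pi-\sigma)^2+\frac{w_+}{16}\min\{\sigma,\ell\}\\
&\ge f(-y_0)-2\pi\sigma+\frac{w_+}{16}\min\{\sigma,\ell\}.
\end{aligned}
$$
For small $r$ we have $w_+>32\pi$ and $w_+\ell>2$. The last expression then exceeds $f(-y_0)$, which proves the first claim.

Now fix such an $r$. The positive part of $f$ is smooth near $-y_0$, and its gradient at $-y_0$ has norm $2w_+(\pi-\ell)\cos\theta$. The gradient of the negative part has norm $2w_-(\pi-\sigma)$. For small $r$,
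$$
w_+(\pi-\ell)\cos\theta<w_-\pi.
$$
So $f$ has no stationary point in some punctured neighborhood of $-y_0$.

We have $d(c,-y_0)=\pi-r$. As $\rho_{\rm ex}\uparrow\pi-r$, the constrained minimizers converge to the unique fit $-y_0$ and enter this punctured neighborhood. They are then not stationary, so they lie on the boundary. ∎

**Remark 7.2.** In the second claim, Assumptions 1 and 2 hold and $R+r<\rho_{\rm ex}$. The interiority conclusions of [15, Theorem 4.1 and Corollaries 4.2–4.3] therefore fail in this part of their stated range.

The step that fails is the estimate $\langle-\log_yq,\operatorname{grad}d(c,\cdot)\rangle\ge\rho_{\rm ex}-r$ for $y\in\partial\mathcal M_{\rm ex}$. It holds when $d(c,\cdot)$ is convex on the ball, but it can fail near the antipode. Theorem 4.1(b) above gives interiority under (4) for every radius allowed by Assumption 2.

The example does not contradict the convergence theorem [15, Theorem 4.4]. That theorem separately assumes an initial value below all boundary values.

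### 7.2 Doubled Hyperbolic Domains

Fix $c\in\mathbb H^2$ and distinct unit directions $e_1,\dots,e_k$ at $c$, with $k\ge2$. For large $L$, draw the geodesic perpendicular to each corresponding ray at distance $L/2$ from $c$. Call these geodesics *walls*, and let $P$ be the region containing $c$ that they bound.

Gluing two copies of $P$ along the walls gives a complete hyperbolic surface $\Omega_L$. Let $y$ be the mirror image of $c$. Every path from $c$ to $y$ meets a wall, so $d(c,y)=L$ and $Le_i\in V(c,y)$ for each $i$.

Two points of $\mathbb H^2$ at distances $s,s'$ from $c$, with angle at least $\alpha>0$ between them, satisfy $\cosh d\ge\sin^2(\alpha/2)\cosh(s+s')$. Hence
$$
d\ge s+s'-C(\alpha). \tag{12}
$$
The angle that each wall subtends at $c$ tends to $0$ as $L\to\infty$. By (12), distinct walls are at least $L-O(1)$ apart. Here and below, $O(1)$ depends only on the directions.

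Every noncontractible loop in $\Omega_L$ meets two distinct walls, and geodesic loops are noncontractible. Therefore
$$
L-O(1)\le\iota(\Omega_L)\le L. \tag{13}
$$

### 7.3 Proof of Theorem 4.2

We may assume $\beta<1$ in parts (a) and (b).

**Part (a).** Choose $b\in(1/2,\beta)$, and choose $k\ge2$ with $k^{-2}<2b-1$. Use $k$ equally spaced directions in Section 7.2, and set
$$
r=\sqrt L,\qquad\rho_{\rm ex}=L-2r,\qquad w_-=\frac{bL}{2r}.
$$
Place the positive responses at $\exp_c(re_i)$. Place the negative responses at $y_0=\exp_c(re_0)$, where $e_0$ bisects two consecutive directions.

For large $L$, Assumption 2 follows from (13). Also $R+Cr=bL+O(\sqrt L)\le\beta\rho_{\rm ex}$.

Each positive response is at distance $L-r$ from $y$. A path from $y_0$ to $y$ must first reach a wall, so (12) gives $d(y_0,y)\ge L+r-O(1)$. Thus
$$
f(y)\le w_+(L-r)^2-w_-\bigl(L+r-O(1)\bigr)^2=(1-2b)L^2+o(L^2).
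$$

Now let $y'\in\mathcal M_{\rm ex}$ be at distance $s$ from $c$. Since $s+r<\iota$, its distances to the responses can be computed in $\mathbb H^2$. All but at most one of the $e_i$ form an angle of at least $\pi/k$ with the direction of $y'$. For those, (12) gives a distance of at least $s+r-O(1)$. For the remaining one, the distance is at least $|s-r|$. Hence
$$
\int d^2(y',q)\,d\mu_+\ge(s+r)^2-\frac{4sr}k-O(L).
$$
Together with $d(y',y_0)\le s+r$, this gives
$$
f(y')\ge s^2-\frac{2bLs}k-o(L^2)\ge-\frac{L^2}{k^2}-o(L^2).
$$
By the choice of $k$, the instance escapes for large $L$.

**Part (b).** On $S^n$, choose two meridians at angle $\pi/3$, and put $t=\pi$. On $\Omega_L$, use two directions at angle $\pi/3$, and put $t=L$. In both cases Lemma 5.3(b) gives a measure with $\varrho(\nu)=\kappa t$.

On the sphere, $\iota=t$. On $\Omega_L$, estimate (13) gives $\iota/t\to1$ as $L\to\infty$. Since $\beta>\kappa$, we can therefore choose $\rho$ and $\rho_{\rm ex}$ with
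$$
\kappa t<\rho<\beta\rho_{\rm ex},\qquad\rho_{\rm ex}<\iota.
$$
Proposition 5.4 supplies escaping instances with $R<\rho$. For small $r$ they satisfy Assumption 2 and $R+Cr\le\beta\rho_{\rm ex}$.

**Part (c).** On the circle of length $2\iota$, put the negative responses at $0$. Split the positive weight equally between $\pm r$. For $|p|\le\iota-r$ we have $f(p)=f(0)+p^2$. At the antipode,
$$
f(\iota)=w_+(\iota-r)^2-w_-\iota^2=f(0)+\iota(\iota-R-r)<f(0).
$$
So no fit lies in any ball with $\rho_{\rm ex}\le\iota-r$. ∎

## 8 Conclusions

Restricting signed Fréchet regression to a safe ball can change the estimator, even when the objective has a single stationary point in that ball. Under two-sided curvature bounds, the largest fraction of the safe radius that works in general is $4/(3\sqrt3)$, up to a correction of order $r$. An equilateral triangle of responses attains this constant as $r\to0$. The corresponding fractions are $1/2$ without a lower curvature bound and $1$ on flat manifolds with a global injectivity bound.

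On a fixed closed manifold, the threshold for concentrated responses is the extrapolation radius of Definition 4.3. We have not determined the exact threshold at fixed $r$ outside the flat case, nor the value of $\operatorname{ext}(\Omega)$ on closed negatively curved manifolds.

## References

[1] B. Afsari. Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. Amer. Math. Soc.* 139 (2011), 655–673.

[2] Y. Boukhateb, V.-E. Brunel and A. J. Stromme. Geometry and barycenters in large CAT($\kappa$) spaces. arXiv:2610.17909, 2026.

[3] J. Cheeger and D. G. Ebin. *Comparison Theorems in Riemannian Geometry.* North-Holland, 1975.

[4] R. Dyer, G. Vegter and M. Wintraecken. Barycentric coordinate neighbourhoods in Riemannian manifolds. arXiv:1606.01585, 2016.

[5] S. Helgason. Totally geodesic spheres in compact symmetric spaces. *Math. Ann.* 165 (1966), 309–317.

[6] S. Hüning and J. Wallner. Convergence analysis of subdivision processes on the sphere. arXiv:2001.09426, 2020.

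[7] M. Jacobs and B. Zhou. The signed Wasserstein barycenter problem. arXiv:2602.05976, 2026.

[8] H. Karcher. Riemannian center of mass and mollifier smoothing. *Comm. Pure Appl. Math.* 30 (1977), 509–541.

[9] W. S. Kendall. Probability, convexity, and harmonic maps with small image I: uniqueness and fine existence. *Proc. London Math. Soc.* 61 (1990), 371–406.

[10] H. Le and D. Barden. On the measure of the cut locus of a Fréchet mean. *Bull. London Math. Soc.* 46 (2014), 698–708.

[11] D. T. Nguyen and C. A. Uribe. Fréchet regression on the Bures–Wasserstein manifold. arXiv:2604.03566, 2026.

[12] A. Petersen and H.-G. Müller. Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* 47 (2019), 691–719.

[13] O. Sander. Geodesic finite elements of higher order. *IMA J. Numer. Anal.* 36 (2016), 238–266.

[14] H. Zhang and S. Sra. First-order methods for geodesically convex optimization. *Conference on Learning Theory*, 2016.

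[15] Y. Zhou and C. A. Uribe. Proximal DCA for Fréchet regression on Riemannian manifolds with bounded curvature. arXiv:2605.23097, 2026.
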